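\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the lower bound for determinants\\
of perturbed diagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following theorem, which goes
back to Ostrowski and is stated in this form by Brent, Osborn and Smith.
If $E$ and $F$ are real $n\times n$ matrices, $|e_{ij}|\le f_{ij}$ for all
$i,j$, and $F$ has spectral radius $\rho(F)\le 1$, then
\[\det(I-E)\ge\det(I-F).\]
The difference of the two characteristic polynomials is non-negative at
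$\rho(F)$, and by induction on $n$ its derivative is non-negative from that
point on. No infinite series or matrix inverse is used, and $\rho(F)=1$ is
not a special case. We also shorten the proof that skew-Hadamard matrices
characterise equality, for all small perturbation sizes, in the
accompanying upper bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Lower bounds for determinants with a dominant diagonal are often obtained
by comparison with an M-matrix; see Ostrowski~\cite{O37}, Fan~\cite{Fan},
and Horn and Johnson~\cite[\S2.5]{HJ}. The main theorem of Brent, Osborn
and Smith~\cite[Thm.~1]{BOS} is of this kind. It says that, for real
$n\times n$ matrices with $|e_{ij}|\le f_{ij}$ and spectral radius
$\rho(F)\le1$,
\begin{equation}\label{eq:main}
\det(I-E)\ge\det(I-F).
\end{equation}
Suppose that $|e_{ij}|\le\ve$ for all $i,j$. If $n\ve\le1$,
then~\eqref{eq:main} yields Ostrowski's bound~\cite{O38}
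\begin{equation}\label{eq:full}
\det(I-E)\ge 1-n\ve.
\end{equation}
If $E$ has zero diagonal and $(n-1)\ve\le1$, it yields the sharp bound
\begin{equation}\label{eq:zero}
\det(I-E)\ge(1-(n-1)\ve)(1+\ve)^{n-1}
\end{equation}
of~\cite[Cor.~3]{BOS}. For $\rho(F)<1$, and with an absolute value on the
left, \eqref{eq:main} is contained in Ostrowski's comparison
theorem~\cite{O37}.

We recall two known routes to~\eqref{eq:main}. The proof in~\cite{BOS},
which is related to~\cite{O38} and~\cite[Problem~2.5.30]{HJ}, compares
terms in Fredholm's formula
\[
\det(I-E)=\exp\Bigl(-\sum_{k\ge1}\frac{{\rm Tr}(E^k)}{k}\Bigr).
\]
It needs Gelfand's spectral radius formula for convergence when
$\rho(F)<1$, and then a passage to the limit for $\rho(F)=1$. The other
familiar route compares the pivots in Gaussian elimination on $I-E$ and
$I-F$. It needs the fact from M-matrix theory that the pivots of $I-F$ are
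positive when $\rho(F)<1$. The case $\rho(F)=1$, where a pivot vanishes,
again requires a further step.

In \S\ref{sec:lower} we start at the singular case, where the inequality
says only that a determinant is non-negative, and obtain all other cases by
one differentiation. This takes a few lines (Theorem~\ref{thm:main}). The
singular case is a standard part of Perron--Frobenius theory, but we prove
it too (Lemma~\ref{lem:start}), from the triangle inequality and the
linearity of a determinant in each row. The only analysis in the whole
proof is the existence of one maximum and the calculus of real polynomials
in one variable. Corollaries~\ref{cor:onesided}--\ref{cor:diagonal} recover
the other lower bounds of~\cite{BOS}, and \S\ref{sec:upper} treats the
upper bounds.

The closest earlier work that we know is that of Engel and
Schneider~\cite{ES}. Their determinant comparison involves the same shift
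to a singular matrix, but concerns matrices whose principal submatrices
all have real eigenvalues, the least of which is monotone under inclusion.
It covers~\eqref{eq:main} when $E$ is non-negative, but not for arbitrary
signs (Remark~\ref{rem:gap}). Comparing characteristic polynomials to the
right of the spectral radius is also standard for a graph and a spanning
subgraph~\cite{LF}, and induction through the derivative is a familiar
device in spectral graph theory. In Lemma~\ref{lem:start} we use
Wielandt's maximum~\cite{Wielandt}, and we vary row multipliers over
$[-1,1]$ as in the work of Rohn~\cite{Rohn} and Rump~\cite{Rump}. Our
contribution is the combination of these devices into a short proof
of~\eqref{eq:main}.

\section{Notation and definitions}\label{sec:notation}

Matrices are real and square, though their eigenvalues and eigenvectors may
be complex. Absolute values and inequalities for matrices and vectors are
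taken entrywise, so $|E|\le F$ implies $F\ge0$. A \emph{probability vector}
has non-negative entries with sum~$1$. We write $\rho(E)$ for the largest
modulus of an eigenvalue of $E$, and $J$ for the all-ones matrix.

Let $p_E(t):=\det(tI-E)$. If $E$ has order $n\ge2$, let $E_i$ be $E$ with
row $i$ and column $i$ deleted. Differentiating the determinant row by row
gives
\begin{equation}\label{eq:derivative}
p_E'(t)=\sum_{i=1}^n p_{E_i}(t),
\end{equation}
because the derivative of row $i$ of $tI-E$ is the $i$-th unit vector.

A $\{\pm1\}$-matrix $H$ of order $n$ is \emph{skew-Hadamard} if $H^TH=nI$
and $H+H^T=2I$.

\section{Lower bounds}\label{sec:lower}

Inequality~\eqref{eq:main} is the case $t=1$ of the following theorem.

\begin{theorem}\label{thm:main}
If $E,F\in\R^{n\times n}$ and $|E|\le F$, then
\[\det(tI-E)\ge\det(tI-F)\quad\text{for all } t\ge\rho(F).\]
\end{theorem}

The endpoint $t=\rho(F)$ is covered by a classical lemma.

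\begin{lemma}\label{lem:start}
If $|E|\le F$ and $r=\rho(F)$, then $\rho(E)\le r$ and
$p_E(r)\ge0=p_F(r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $n$, the case $n=1$ being $e_{11}\le f_{11}$.
Let $n\ge2$ and $r=\rho(F)$. Lemma~\ref{lem:start}, applied to $F$ with
row and column $i$ replaced by zeros, gives $\rho(F_i)\le r$. Hence,
by~\eqref{eq:derivative} and induction,
\[
(p_E-p_F)'(t)=\sum_{i=1}^n\bigl(p_{E_i}(t)-p_{F_i}(t)\bigr)\ge0
\quad\text{for } t\ge r.
\]
By the lemma $p_E-p_F$ is non-negative at $r$, so it is non-negative on
$[r,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
The pairs $(s,x)$ with $s\ge0$, $x$ a probability vector and $sx\le Fx$
form a non-empty compact set. Fix a pair with $s$ maximal.

If $|E|\le F$ and $Ey=\lambda y$ with $\sum_i|y_i|=1$, then
$|\lambda|\,|y|\le F|y|$, so $|\lambda|\le s$. In particular the monic
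polynomial $p_E$ has no zero in $(s,\infty)$. Thus
\begin{equation}\label{eq:box}
\rho(E)\le s\quad\text{and}\quad p_E(s)\ge0
\qquad\text{whenever } |E|\le F.
\end{equation}

Since $0\le sx\le Fx$, we have $sx=DFx$ for some $D=\diag(d_1,\dots,d_n)$
with $d_i\in[0,1]$, and so $p_{DF}(s)=0$. As a function of any one $d_i$,
the determinant $p_{DF}(s)$ is affine, and by~\eqref{eq:box} it is
non-negative on $[-1,1]$. If such a function vanishes at an interior point,
it vanishes identically. We may therefore raise each $d_i<1$ to $1$ in
turn, keeping $p_{DF}(s)=0$. Hence $p_F(s)=0$. Now~\eqref{eq:box} with
$E=F$ shows that $s=\rho(F)$, and the lemma follows.
\end{proof}

\begin{remark}\label{rem:gap}
The proof shows that $p_E-p_F$ is non-decreasing on $[\rho(F),\infty)$.
So, if $|E|\le F$ and $\rho(F)\le1$, we obtain the refinement
\[
\det(I-E)-\det(I-F)\ge\det(\rho(F)I-E)\ge0.
\]
For $E\ge0$ this is an instance of the inequality of Engel and
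Schneider~\cite{ES}. In general $I-E$ lies outside their class: if $E$ is
a nonzero skew-symmetric matrix of order~$2$, then $I-E$ has no real
eigenvalue.
\end{remark}

A shift of $t$ shows that the diagonal of $E$ need only be bounded above.

\begin{corollary}\label{cor:onesided}
Let $E,F\in\R^{n\times n}$, with $F\ge0$ and $\rho(F)\le1$. If
$e_{ii}\le f_{ii}$ for all $i$ and $|e_{ij}|\le f_{ij}$ for $i\ne j$, then
$\det(I-E)\ge\det(I-F)$.
\end{corollary}
\begin{proof}
Choose $c\ge0$ with $e_{ii}+c\ge0$ for all $i$. Then $|E+cI|\le F+cI$ and
$\rho(F+cI)\le1+c$. Apply Theorem~\ref{thm:main} to this pair at $t=1+c$.
\end{proof}

The next statement is~\cite[Cor.~1]{BOS}. The choices $\delta=\ve$ and
$\delta=0$ give~\eqref{eq:full} and~\eqref{eq:zero}.

\begin{corollary}\label{cor:uniform}
Let $\delta,\ve\ge0$ and $\delta+(n-1)\ve\le1$. If $E\in\R^{n\times n}$ has
$e_{ii}\le\delta$ for all $i$ and $|e_{ij}|\le\ve$ for $i\ne j$, then
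\[\det(I-E)\ge(1-\delta-(n-1)\ve)(1-\delta+\ve)^{n-1},\]
with equality for $E=(\delta-\ve)I+\ve J$.
\end{corollary}
\begin{proof}
The non-negative matrix $F=(\delta-\ve)I+\ve J$ has the eigenvalue
$\delta+(n-1)\ve$, and its remaining $n-1$ eigenvalues equal $\delta-\ve$.
Hence $\rho(F)\le1$ and the right side is $\det(I-F)$. Apply
Corollary~\ref{cor:onesided}.
\end{proof}

Row scaling, as in~\cite[Thm.~2]{BOS}, carries the bound over to perturbed
diagonal matrices.

\begin{corollary}\label{cor:diagonal}
Let $\ve\ge0$ and $A\in\R^{n\times n}$, with $|a_{ij}|\le\ve|a_{ii}|$ for
$i\ne j$. Then
\[|\det(A)|\ge(1-(n-1)\ve)(1+\ve)^{n-1}\prod_{i=1}^n|a_{ii}|.\]
\end{corollary}
\begin{proof}
We may assume that the right side is positive, so that $(n-1)\ve<1$ and
no $a_{ii}$ is zero. Divide row $i$ by $a_{ii}$ and use~\eqref{eq:zero}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

This section is independent of \S\ref{sec:lower}. Hadamard's
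inequality~\cite{Hadamard} says that $|\det(A)|$ is at most the product of
the Euclidean lengths of the columns of $A$. If no column is zero, equality
holds exactly when the columns are orthogonal. As observed
in~\cite[Thm.~3]{BOS}, for $|E|\le\ve J$ it gives at once
\begin{equation}\label{eq:upper1}
\det(I-E)\le\bigl((1+\ve)^2+(n-1)\ve^2\bigr)^{n/2},
\end{equation}
and, if $E$ also has zero diagonal,
\begin{equation}\label{eq:upper2}
\det(I-E)\le\bigl(1+(n-1)\ve^2\bigr)^{n/2}.
\end{equation}

The sharpness criterion~\cite[Thm.~4]{BOS} assumes equality on an interval
$(0,\ve_0)$ and expands the determinant in powers of $\ve$. Its converse is
proved there by computing $A^TA$. That computation in fact gives both
directions, and shows that two values of $\ve$ are enough.

\begin{theorem}\label{thm:sharp}
Let $H\in\R^{n\times n}$ with $|H|\le J$, and put
$A(\ve)=(1-\ve)I+\ve H$. If
\begin{equation}\label{eq:sharp}
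\det A(\ve)=\bigl(1+(n-1)\ve^2\bigr)^{n/2}
\end{equation}
for two distinct values of $\ve\in(0,1)$, then $H$ is skew-Hadamard. If $H$
is skew-Hadamard, then~\eqref{eq:sharp} holds for every real $\ve$.
\end{theorem}
\begin{proof}
With $K=H-I$ and $A=A(\ve)=I+\ve K$, we have
\begin{equation}\label{eq:gram}
A^TA-(1+(n-1)\ve^2)I=\ve\,(K+K^T)+\ve^2\bigl(K^TK-(n-1)I\bigr).
\end{equation}
The two coefficients on the right vanish if and only if $H+H^T=2I$ and
$H^TH=nI$. As $|H|\le J$, the last equation forces all $h_{ij}=\pm1$. So
the coefficients vanish if and only if $H$ is skew-Hadamard.

For $0<\ve<1$, each column of $A$ has squared length at most
$1+(n-1)\ve^2$. By the equality case of Hadamard's inequality,
\eqref{eq:sharp} then makes the left side of~\eqref{eq:gram} zero. If this
happens for two nonzero values of $\ve$, both coefficients vanish.

Conversely, if both vanish, then $(\det A(\ve))^2=(1+(n-1)\ve^2)^n>0$ for
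all real $\ve$. Hence $\det A(\ve)$ keeps the sign of $\det A(0)=1$,
which gives~\eqref{eq:sharp}.
\end{proof}

The identity $I+\ve H=(1+\ve)\,A\bigl(\ve/(1+\ve)\bigr)$, for $\ve>0$,
transfers this criterion from~\eqref{eq:upper2} to~\eqref{eq:upper1}.

\end{document}
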